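\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\rmG}{\mathrm{G}}
\newcommand{\fN}{f_{\mathrm{N}}}
\newcommand{\fA}{f_{\mathrm{A}}}
\newcommand{\MMD}{\mathrm{MMD}^2}
\newcommand{\PFA}{\mathrm{P}_{\mathrm{FA}}}
\DeclareMathOperator{\rate}{rate}

\begin{document}
\title{A Short Proof of Exponential Consistency in Outlier Hypothesis Testing for Continuous Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier hypothesis testing asks which of $M$ observed sequences, if any, were drawn from an anomalous distribution instead of the nominal one. For real-valued samples and unknown distributions, Zhu and Zhou bounded the misclassification, false reject and false alarm exponents of fixed-length, sequential and two-phase tests built on the maximum mean discrepancy. We give a short, self-contained proof of their bounds that treats one outlier and multiple outliers together. Every error forces a single random variable, the total squared error of the $M$ empirical kernel means, to be large, and an induction of a few lines bounds its exponential moment. The proof needs no union bound over candidate sets, no expected value of a test statistic and no bounded differences inequality. It also gives larger exponents for the same tests. One side assertion about the two-phase test, for thresholds outside the main range, is false as stated, and we correct it.
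\end{abstract}

\section{Introduction}

Outlier hypothesis testing (OHT) concerns $M$ sequences of independent samples. A majority follow a nominal probability density function (pdf) $\fN$, and the others, called outliers, follow an anomalous pdf $\fA$. A test that tries to name the outliers can fail in three ways. It can name the wrong sequences (misclassification), name none although outliers are present (false reject), or name some although none is present (false alarm). One would like all three probabilities to vanish exponentially in the sample size without knowing either pdf.

For finite alphabets, universal tests were analyzed by Li, Nitinawarat and Veeravalli~\cite{LNV} and by Zhou, Wei and Hero~\cite{ZWH}. For continuous sequences, Zou \emph{et al.}~\cite{Zou} obtained exponential consistency with the maximum mean discrepancy (MMD). Zhu and Zhou~\cite{ZZ} then introduced MMD tests that score whole candidate sets of outliers. Their basic result~\cite[Theorem 1]{ZZ} bounds the three error exponents of a fixed-length test for at most one outlier. Five further theorems extend it to sequential and two-phase tests and to an unknown number of outliers.

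However, the analysis in~\cite{ZZ} handles the test statistics one at a time. Firstly, each error event is split by nested union bounds over candidate sets and sequences. Secondly, the mean of each resulting statistic is computed, which takes some work when a pooled sample mixes the two pdfs. Thirdly, bounded difference constants are obtained as in~\cite{Zou}, and McDiarmid's inequality~\cite{McD} is applied. The later paper~\cite{ZZ26} on low-complexity tests follows the same route, and we know of no other proof of the theorems in~\cite{ZZ}. In this paper we control all statistics at once, which removes these three steps.

\subsection{Main Contributions}

Let $Z_n$ be the normalized sum of the squared errors of the $M$ empirical kernel means. Our proof consists of two facts.
\begin{enumerate}
\item The moment $\bbE[e^{nZ_n}]$ grows only polynomially in $n$ (Lemma~\ref{lem:moment}). This is the only concentration estimate, and it does not involve the tests.
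\item When $Z_n$ is small, the decision is correct (Lemma~\ref{lem:det}). This is a deterministic consequence of the Cauchy--Schwarz inequality.
\end{enumerate}
Markov's inequality then gives the fixed-length result for any number of outliers, and the other two tests take one paragraph each. We obtain every displayed bound of~\cite[Theorems 1--6]{ZZ}, for the same tests and every bounded kernel. The exponents also improve: for example, the false alarm bound is linear in the threshold instead of quadratic.

The only assertion of those theorems that we do not recover is a sentence in~\cite[Theorems 3 and 6]{ZZ} on two-phase tests whose first threshold is too large. We show that it is false and prove a replacement.

\subsection{Other Related Works}

The ingredients have earlier sources, although we prove each in the form needed. The function $\exp(\|x\|^2/(2n))$ in Lemma~\ref{lem:moment} is, up to normalization, a potential used in online learning by McMahan and Orabona~\cite{MO} and by Orabona and P\'al~\cite{OP}. We combine it with Hoeffding's lemma~\cite{Hoeffding}. Dimension-free concentration in Hilbert spaces is classical; see Pinelis~\cite{Pinelis}. For one pair of i.i.d.\ samples, the square-root scale of our exponents already appears in the bound of Gretton \emph{et al.}~\cite[Theorem 7]{Gretton} for the biased MMD estimator. Transferring exponents between the biased and unbiased estimators is also a known device; see~\cite{ZCCY}. Our use of $Z_n$ imitates the use of a sum of relative entropies in the method of types, as in~\cite{LNV,ZWH}. What we add is the reduction of all error and stopping events in~\cite{ZZ} to this one variable. Regarding test design, sequential MMD tests were studied by Sreenivasan and Bhashyam~\cite{SB}, and two-phase tests by Lalitha and Javidi~\cite{LJ}.

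\subsection{Organization of the Rest of the Paper}

Section~\ref{sec:form} describes the model and the MMD metric. Section~\ref{sec:results} recalls the tests, states the results and deduces the bounds of~\cite{ZZ}. Section~\ref{sec:num} evaluates the exponents in an example, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

\subsection*{Notation}

For integers $a$ and $b$, put $[a:b]:=\{a,\ldots,b\}$ and $[b]:=[1:b]$. Let $(x)_+:=\max\{x,0\}$, and let $\calC_t$ be the family of $t$-element subsets of $[M]$. Logarithms are natural, and $-\log 0=\infty$. Statement numbers of~\cite{ZZ} refer to its arXiv version of May 2024.

\subsection{Cases of One and Multiple Outliers}

Fix integers $T\ge1$ and $M>2T$, where $T$ bounds the number of outliers. The two cases of~\cite{ZZ} are $T=1$ and $T=\lceil M/2\rceil-1$. The real samples $Y_{i,l}$, $i\in[M]$, $l\ge1$, are mutually independent, and $Y_i^n:=(Y_{i,1},\ldots,Y_{i,n})$. Sequence $i$ has pdf $\fA$ if $i\in\calB$ and pdf $\fN$ otherwise. Throughout, $\calB\subset[M]$ is the true set of outliers, $s:=|\calB|\in[0:T]$, and $\bbP$ and $\bbE$ refer to this hypothesis. The null hypothesis is $s=0$.

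A test stops at a time $\tau$ and outputs a set $\hat\calB$. Its misclassification, false reject and false alarm probabilities are
\begin{align}
\beta_\calB&:=\bbP\{\hat\calB\notin\{\calB,\emptyset\}\},\qquad
\zeta_\calB:=\bbP\{\hat\calB=\emptyset\} &&\text{when } s\ge1,\\
\PFA&:=\bbP\{\hat\calB\neq\emptyset\} &&\text{when } s=0.
\end{align}
The exponent of such a probability $p$ is
\begin{equation}
\rate(p):=\liminf\frac{-\log p}{\bbE[\tau]},
\end{equation}
where the length parameter of the test ($n$ or $N$ below) tends to infinity.

\subsection{MMD Metric}

Let $k$ be a measurable positive definite kernel with $0<K_0:=\sup_{x,y}k(x,y)<\infty$, and let $\calH$ be its reproducing kernel Hilbert space. The map $\psi(x):=k(x,\cdot)$ satisfies $\langle\psi(x),\psi(y)\rangle=k(x,y)$, so $\|\psi(x)\|\le\sqrt{K_0}$. By the Riesz representation theorem, each pdf $f$ has a kernel mean $\mu_f\in\calH$ with $\langle u,\mu_f\rangle=\int\langle u,\psi(y)\rangle f(y)\,dy$ for all $u\in\calH$, and $\|\mu_f\|\le\sqrt{K_0}$. The squared MMD is
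\begin{equation}
\MMD(\fN,\fA):=\|\mu_{\fA}-\mu_{\fN}\|^2\le4K_0 .
\end{equation}
Its unbiased estimator~\cite{Gretton}, for samples of sizes $p,q\ge2$, is
\begin{equation}\label{eq:mmd}
\MMD(x^p,y^q):=\frac{\sum_{l\ne l'}k(x_l,x_{l'})}{p(p-1)}
+\frac{\sum_{l\ne l'}k(y_l,y_{l'})}{q(q-1)}
-\frac{2\sum_{l,l'}k(x_l,y_{l'})}{pq}.
\end{equation}

\section{Results for One and Multiple Outliers}\label{sec:results}

All three tests below are those of Zhu and Zhou~\cite{ZZ}. For $t\in[T]$ and $s\ge1$, define
\begin{equation}
c_t:=1+\frac1{M-t-1},\qquad
\Delta_s:=\Big(1-\frac{s-1}{M-s-1}\Big)^2\MMD(\fN,\fA).
\end{equation}
The results are expressed through two functions of a threshold $\lambda>0$:
\begin{equation}
E_1(\lambda):=\begin{cases}\dfrac{\lambda}{2K_0c_T}&\text{if }\lambda\le4K_0,\\[2mm] \infty&\text{otherwise,}\end{cases}
\qquad\quad
E_2(\lambda):=\frac{\big(\sqrt{\Delta_s}-\sqrt\lambda\big)_+^2}{2K_0c_s}.
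\end{equation}

\subsection{Fixed-length Test}

\subsubsection{Test Design and Asymptotic Intuition}

Fix a time $n\ge2$ and $t\in[T]$. For $\calD\in\calC_t$ and $j\notin\calD$, let $\bar{\mathbf Y}^n_{\calD,j}$ pool the sequences $Y_i^n$ with $i\notin\calD\cup\{j\}$. The score of $\calD$ is
\begin{equation}
\rmG_\calD:=\max_{j\notin\calD}\MMD(Y_j^n,\bar{\mathbf Y}^n_{\calD,j}).
\end{equation}
Let $\calI_t$ minimize the score over $\calC_t$, and let $h_t:=\min_{\calD\in\calC_t\setminus\{\calI_t\}}\rmG_\calD$ be the second smallest score. Put $\calI_0:=\emptyset$ and $h_0:=\infty$. The fixed-length test stops at $\tau=n$ and outputs\footnote{A tie $h_t=\lambda$ counts as not exceeding the threshold, as in the one-outlier rule of~\cite{ZZ} and in its verbal description of the general rule. The displayed general rule there differs only on such ties, which its analysis disregards.}
\begin{equation}
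\phi_{n,\lambda}:=\calI_{\hat s},\qquad \hat s:=\max\{t\in[0:T]:h_t>\lambda\}.
\end{equation}

A set scores near zero when deleting it leaves only nominal sequences. There is exactly one such set of size $s$, and there are several of each larger size. Hence $s$ should be the last size at which the second smallest score is large.

\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm:fixed}
For all pdfs $(\fN,\fA)$ and all $\lambda>0$, the fixed-length test has the following exponents.
\begin{enumerate}
\item If $s=0$, then $\rate(\PFA)\ge E_1(\lambda)$.
\item If $s=1$, then $\rate(\beta_\calB)\ge E_1(\lambda)$ and $\rate(\zeta_\calB)\ge E_2(\lambda)$.
\item If $s>1$, then $\rate(\beta_\calB)\ge\min\{E_1(\lambda),E_2(\lambda)\}$ and $\rate(\zeta_\calB)\ge E_2(\lambda)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:fixed} contains the proof. To compare with~\cite{ZZ}, put $\Delta_1':=\MMD(\fN,\fA)$ and $\Delta_s':=(1-\frac{s}{M-s-1})^2\MMD(\fN,\fA)$ for $s>1$. The bounds of~\cite[Theorems 1 and 4]{ZZ} are those above with $E_1$ and $E_2$ replaced by
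\begin{equation}
g_1(\lambda):=\frac{\lambda^2}{32K_0^2c_T},\qquad
g_2(\lambda):=\frac{(\Delta_s'-\lambda)_+^2}{32K_0^2c_s}.
\end{equation}
Both of those theorems follow from Theorem~\ref{thm:fixed}, because
\begin{equation}\label{eq:compare}
\Delta_s\ge\Delta_s',\qquad E_1\ge4g_1,\qquad E_2\ge g_2 .
\end{equation}
Indeed, the first inequality holds since $s\le M-s-1$. The second holds since $\lambda^2\le4K_0\lambda$ whenever $E_1(\lambda)$ is finite. For the third, use $\Delta_s'\le\Delta_s\le4K_0$ to get
\[
(\Delta_s'-\lambda)_+\le(\Delta_s-\lambda)_+\le4\sqrt{K_0}\,\big(\sqrt{\Delta_s}-\sqrt\lambda\big)_+ .
\]
In particular, \cite[Theorem 1]{ZZ} is recovered at $T=1$, where $c_1=1+\frac1{M-2}$ and $\Delta_1=\MMD(\fN,\fA)$.

\subsection{Sequential Test}

\subsubsection{Test Design and Asymptotic Intuition}

Fix $\lambda_1>\lambda_2>0$. Call a time $n$ \emph{decisive} if, for some $t\in[0:T]$,
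\begin{equation}\label{eq:decisive}
h_t>\lambda_1\quad\text{and}\quad h_{t'}<\lambda_2\ \text{ for all }t'\in[t+1:T].
\end{equation}
Given $N\ge3$, the sequential test stops at the first decisive time $\tau\ge N-1$ and outputs $\phi_{\tau,\lambda_1}$. Under~\eqref{eq:decisive}, both thresholds give $\hat s=t$, so
\begin{equation}\label{eq:agree}
\phi_{n,\lambda_1}=\phi_{n,\lambda_2}\quad\text{at every decisive time }n.
\end{equation}
Each kind of error can therefore be bounded with whichever threshold suits it better.

\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm:seq}
Let $(\fN,\fA)$ be any pdfs and $\lambda_1>\lambda_2>0$. Suppose that $s=0$ or $\lambda_1<\Delta_s$. Then the sequential test has $\bbE[\tau]\le N$ for all large $N$, and it satisfies the bounds of Theorem~\ref{thm:fixed} with $(E_1(\lambda),E_2(\lambda))$ replaced by $(E_1(\lambda_1),E_2(\lambda_2))$.
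\end{theorem}

Appendix~\ref{app:seq} contains the proof. By~\eqref{eq:compare}, Theorem~\ref{thm:seq} implies~\cite[Theorems 2 and 5]{ZZ}, whose nontrivial claims for $s\ge1$ assume $\lambda_1<\Delta_s'$.

\subsection{Two-phase Test}

\subsubsection{Test Design and Asymptotic Intuition}

Fix also an integer $K\ge1$ and a threshold $\lambda_3>0$. If time $n$ is decisive, the two-phase test stops there and outputs $\phi_{n,\lambda_1}$. Otherwise it stops at $Kn$ and outputs $\phi_{Kn,\lambda_3}$. When the second phase is exponentially rare, it adds almost nothing to $\bbE[\tau]$.

\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm:tp}
Let $(\fN,\fA)$ be any pdfs, $\lambda_1>\lambda_2>0$ and $\lambda_3>0$. Put
\[
e_1:=\min\{E_1(\lambda_1),KE_1(\lambda_3)\},\qquad
e_2:=\min\{E_2(\lambda_2),KE_2(\lambda_3)\}.
\]
\begin{enumerate}
\item If $s=0$ or $\lambda_1<\Delta_s$, then the two-phase test has $\bbE[\tau]\le n+1$ for all large $n$, and it satisfies the bounds of Theorem~\ref{thm:fixed} with $(E_1(\lambda),E_2(\lambda))$ replaced by $(e_1,e_2)$.
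\item In all cases $\bbE[\tau]\le Kn$, and those bounds hold with $(e_1/K,e_2/K)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:tp} contains the proof. By~\eqref{eq:compare}, Theorem~\ref{thm:tp} implies every displayed bound of~\cite[Theorems 3 and 6]{ZZ}.

Those theorems also assert that, for $\lambda_1\ge\Delta_s'$, the test has the misclassification and false reject exponents of the fixed-length test with threshold $\lambda_3$. This overlooks errors made in the first phase. For example, if $\lambda_2>4K_0$, the test always outputs $\emptyset$ at time $n$, so $\zeta_\calB=1$ whatever $\lambda_3$ is. Appendix~\ref{app:counter} shows that the assertion can fail for both exponents even when $\lambda_2<\lambda_3<\lambda_1$. Part 2 of Theorem~\ref{thm:tp} replaces it: the fixed-length bounds $E_1(\lambda_3)$ and $E_2(\lambda_3)$ are capped by the first-phase terms $E_1(\lambda_1)/K$ and $E_2(\lambda_2)/K$.

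\section{Numerical Results}\label{sec:num}

We evaluate the bounds in the example of~\cite{ZZ}, where $M=10$, $\fN=\mathcal N(0,1)$, $\fA=\mathcal N(1.5,1)$ and $k(x,y)=e^{-(x-y)^2/2}$. Here $K_0=1$ and $\MMD(\fN,\fA)=\frac2{\sqrt3}(1-e^{-3/8})\approx0.361$. Table~\ref{tab} lists the values of the formulas for $\lambda=0.3\,\MMD(\fN,\fA)$. The tests are unchanged, so the gain comes entirely from the analysis.

\begin{table}[!h]
\centering
\caption{Exponent bounds $g_1,g_2$ of~\cite{ZZ} and $E_1,E_2$ of Theorem~\ref{thm:fixed}.}\label{tab}
\begin{tabular}{c|cc|cc}
\hline
$(T,s)$&$g_1(\lambda)$&$E_1(\lambda)$&$g_2(\lambda)$&$E_2(\lambda)$\\
\hline
$(1,1)$&$0.00033$&$0.048$&$0.0018$&$0.033$\\
$(4,2)$&$0.00031$&$0.045$&$0.00016$&$0.015$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We derived the error exponent and stopping time bounds for three MMD-based outlier tests from one exponential moment and one deterministic lemma. The number of outliers entered only through an elementary count.

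Two directions remain. Firstly, the prefactor $(en)^{2M}$ in Lemma~\ref{lem:moment} does not affect exponents, but it is too large to be useful for small samples and could be reduced. Secondly, our bounds, like those of~\cite{ZZ}, are achievability results, and we have not proved a converse.

\appendix

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $\mu_i\in\{\mu_{\fN},\mu_{\fA}\}$ be the kernel mean of sequence $i$, and define
\begin{equation}
\hat\mu_i:=\frac1n\sum_{l\in[n]}\psi(Y_{i,l}),\qquad
Z_n:=\frac1{2K_0}\sum_{i\in[M]}\|\hat\mu_i-\mu_i\|^2 .
\end{equation}

\begin{lemma}\label{lem:moment}
For every $n\ge1$, $\bbE[e^{nZ_n}]\le(en)^{2M}$.
\end{lemma}

\begin{proof}
If $|W|\le a$, then $\bbE[e^{W-\bbE W}]\le e^{a^2/2}$. This is Hoeffding's lemma. It holds because $\theta\mapsto\log\bbE[e^{\theta(W-\bbE W)}]$ has value and slope zero at $0$, while its second derivative is the variance of $W$ under a tilted law and so is at most $a^2$.

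Fix $i$, and put $X_l:=(\psi(Y_{i,l})-\mu_i)/\sqrt{K_0}$ and $S_n:=X_1+\cdots+X_n$. Then $\|X_l\|\le2$, and Hoeffding's lemma with $W=\langle u,\psi(Y_{i,l})\rangle/\sqrt{K_0}$ gives $\bbE[e^{\langle u,X_l\rangle}]\le e^{\|u\|^2/2}$ for all $u\in\calH$. For $n\ge2$, expand $\|S_{n-1}+X_n\|^2$, condition on the first $n-1$ samples and take $u=S_{n-1}/n$:
\[
\bbE\exp\frac{\|S_n\|^2}{2n}
\le e^{2/n}\,\bbE\exp\Big\{\frac{\|S_{n-1}\|^2}{2}\Big(\frac1n+\frac1{n^2}\Big)\Big\}
\le e^{2/n}\,\bbE\exp\frac{\|S_{n-1}\|^2}{2(n-1)} .
\]
At $n=1$ the left side is at most $e^2$. By induction, it is at most $e^{2(1+1/2+\cdots+1/n)}\le(en)^2$. Finally, $e^{nZ_n}$ is the product of $M$ independent variables of the form $\exp(\|S_n\|^2/(2n))$.
\end{proof}

Call a wrong output $\hat\calB\ne\calB$ an \emph{upper error} if $|\hat\calB|\ge s$ and a \emph{lower error} if $|\hat\calB|<s$.

\begin{lemma}\label{lem:det}
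Let $n\ge2$, $\lambda>0$ and $\delta_n:=2K_0/(n-1)$.
\begin{enumerate}
\item[(a)] If $Z_n<E_1(\lambda)$, then $h_t<\lambda$ for all $t\in[s+1:T]$, and $\phi_{n,\lambda}$ is not an upper error.
\item[(b)] If $s=0$ or $Z_n<E_2(\lambda+\delta_n)$, then $h_s>\lambda$, and $\phi_{n,\lambda}$ is not a lower error.
\end{enumerate}
\end{lemma}

\begin{proof}
For points $x_1,\ldots,x_p$, put $\bar\psi:=\frac1p\sum_l\psi(x_l)$ and $\kappa:=\frac1p\sum_l\|\psi(x_l)\|^2$. Then $\|\bar\psi\|^2\le\kappa\le K_0$, and expanding $\|\bar\psi\|^2$ gives
\[
\frac{\sum_{l\ne l'}k(x_l,x_{l'})}{p(p-1)}=\|\bar\psi\|^2-\frac{\kappa-\|\bar\psi\|^2}{p-1}.
\]
Now fix $t\in[T]$, $\calD\in\calC_t$ and $j\notin\calD$. With $m:=M-t-1$, set
\[
\hat v:=\hat\mu_j-\frac1m\sum_{i\notin\calD\cup\{j\}}\hat\mu_i,\qquad
v:=\mu_j-\frac1m\sum_{i\notin\calD\cup\{j\}}\mu_i .
\]
The squares of the coefficients sum to $1+1/m=c_t$. The identity above, applied to the first two terms of~\eqref{eq:mmd}, and the Cauchy--Schwarz inequality give, respectively,
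\begin{equation}\label{eq:key}
\|\hat v\|^2-\delta_n\le\MMD(Y_j^n,\bar{\mathbf Y}^n_{\calD,j})\le\|\hat v\|^2\le4K_0,
\qquad
\|\hat v-v\|^2\le2K_0c_tZ_n .
\end{equation}

(a) If $\calD\supseteq\calB$, then $v=0$ for every $j$, so $\rmG_\calD\le\min\{2K_0c_TZ_n,4K_0\}<\lambda$. For each $t\in[s+1:T]$ there are $\binom{M-s}{t-s}\ge2$ such sets in $\calC_t$. Hence $h_t<\lambda$ for these $t$, and $\hat s\le s$. If $\hat s=s=0$, the output is correct. If $\hat s=s\ge1$, then $\rmG_\calB<\lambda<h_s$ forces $\calI_s=\calB$, and the output is again correct.

(b) It suffices to show $h_s>\lambda$, since then $\hat s\ge s$. This is trivial for $s=0$. For $s\ge1$, take any $\calD\in\calC_s\setminus\{\calB\}$ and choose $j\in\calB\setminus\calD$. The pool contains some number $r\le s-1$ of outliers, so $v=(1-r/m)(\mu_{\fA}-\mu_{\fN})$ and $\|v\|\ge\sqrt{\Delta_s}$. By~\eqref{eq:key} and the hypothesis,
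\[
\|\hat v\|\ge\sqrt{\Delta_s}-\sqrt{2K_0c_sZ_n}>\sqrt{\lambda+\delta_n},
\]
and hence $\rmG_\calD>\lambda$. Thus at most one set in $\calC_s$ has score at most $\lambda$, which means that $h_s>\lambda$.
\end{proof}

By Lemma~\ref{lem:det}, the probabilities that $\phi_{n,\lambda}$ is an upper error and a lower error are at most
\[
a_n(\lambda):=\bbP\{Z_n\ge E_1(\lambda)\}\quad\text{and}\quad
b_n(\lambda):=\bbP\{Z_n\ge E_2(\lambda+\delta_n)\},
\]
respectively, where $b_n(\lambda):=0$ if $s=0$. Lemma~\ref{lem:moment} and Markov's inequality give $\bbP\{Z_n\ge z\}\le(en)^{2M}e^{-nz}$. Since $E_2$ is continuous,
\begin{equation}\label{eq:ab}
a_n(\lambda)\le e^{-nE_1(\lambda)+o(n)},\qquad b_n(\lambda)\le e^{-nE_2(\lambda)+o(n)} .
\end{equation}
A false alarm is an upper error, and a false reject is a lower error. A misclassification is one or the other, and it is an upper error when $s=1$. This proves Theorem~\ref{thm:fixed}.

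\subsection{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

Apply Lemma~\ref{lem:det}(a) with $\lambda_2$ and Lemma~\ref{lem:det}(b) with $\lambda_1$. Together their conclusions give~\eqref{eq:decisive} with $t=s$. So time $n$ fails to be decisive with probability at most $d_n:=a_n(\lambda_2)+b_n(\lambda_1)$. By~\eqref{eq:ab}, $d_n$ decays exponentially when $s=0$ or $\lambda_1<\Delta_s$. Therefore, for large $N$,
\[
\bbE[\tau]=N-1+\sum_{n\ge N-1}\bbP\{\tau>n\}\le N-1+\sum_{n\ge N-1}d_n\le N .
\]
By~\eqref{eq:agree}, upper and lower errors have probabilities at most $\sum_{n\ge N-1}a_n(\lambda_1)$ and $\sum_{n\ge N-1}b_n(\lambda_2)$. By~\eqref{eq:ab} and comparison with a geometric series, these sums are at most $e^{-NE_1(\lambda_1)+o(N)}$ and $e^{-NE_2(\lambda_2)+o(N)}$. The theorem follows by sorting the three errors as at the end of Appendix~\ref{app:fixed}.

\subsection{Proof of Theorem~\ref{thm:tp}}\label{app:tp}

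By~\eqref{eq:agree} and~\eqref{eq:ab}, upper and lower errors have probabilities at most
\[
a_n(\lambda_1)+a_{Kn}(\lambda_3)\le e^{-ne_1+o(n)}
\quad\text{and}\quad
b_n(\lambda_2)+b_{Kn}(\lambda_3)\le e^{-ne_2+o(n)} .
\]
Part 2 follows because $\tau\le Kn$. In part 1, $d_n$ decays exponentially, so $\bbE[\tau]\le n+Knd_n\le n+1$ for large $n$, and the stated exponents follow.

\subsection{A Counterexample for Large $\lambda_1$}\label{app:counter}

This example is not used in the proofs above. Take the kernel and pdfs of Section~\ref{sec:num}, with $T=1$, $\calB=\{1\}$ and $0<\lambda_2<\lambda_3<\Delta_1<\lambda_1<2$. By Lemma~\ref{lem:moment}, $Z_n\to0$ in probability. Every $v$ in~\eqref{eq:key} has $\|v\|^2\le\Delta_1$, so $\bbP\{h_1<\lambda_1\}\to1$. Lemma~\ref{lem:det}(b) gives $\bbP\{h_1>\lambda_2\}\to1$. Hence the two-phase test has $\bbE[\tau]/(Kn)\to1$.

Choose $\eta>0$ with $4\eta<\min\{\lambda_2,2-\lambda_1\}$. Choose short, distant intervals $I$ and $J$ such that $k\ge1-\eta$ on $I^2\cup J^2$ and $k\le\eta$ on $I\times J$. If all first-phase samples lie in $I$, every score is at most $2\eta<\lambda_2$, and a false reject occurs. If those of sequence $2$ lie in $J$ and the rest lie in $I$, then $\rmG_{\{2\}}\le2\eta$ while every other score is at least $2-4\eta>\lambda_1$, and a misclassification occurs.

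Each of these events has probability at least $\rho^{Mn}$, where $\rho>0$ is the least mass that $\fN$ or $\fA$ gives to $I$ or $J$. Thus $\rate(\beta_\calB)$ and $\rate(\zeta_\calB)$ are at most $M\log(1/\rho)/K$. For large $K$, this is smaller than both $g_1(\lambda_3)$ and $g_2(\lambda_3)$.

\end{document}
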